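# How Small a Capacitance Variation Can Activate a Multicompartment FitzHugh–Nagumo Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single FitzHugh–Nagumo compartment at stable rest cannot be activated by uniformly small variations of its membrane capacitance. We determine how far this principle extends to resistively coupled compartments whose capacitances are prescribed separately. For excitable parameters and solutions starting at rest, we prove three results. (a) On every morphology, the voltage stays negative for all time if the amplitude of the variations is at most a constant times $k^{-1/2}$. Here $k$ is the smaller of the length of the longest path and a logarithmic area ratio. (b) On suitable binary trees and tapered chains, an amplitude of this order elicits an action potential. (c) Over all morphologies with at most $n$ compartments, the least activating amplitude has order $n^{-1/2}$, or $(\log n)^{-1/2}$ when the areas are equal. With unrestricted areas, reaching a fixed voltage between rest and zero takes an amplitude of order only $1/n$.

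**Keywords:** FitzHugh–Nagumo equation, time-dependent capacitance, dendritic tree, activation threshold.

**AMS subject classifications 2020:** 37N25, 92C20, 47D07.

## 1 Introduction

A change in membrane capacitance produces a displacement current, which can excite a neuron. Courdurier, Medina and Paduro [6] analyzed this effect in one FitzHugh–Nagumo (FHN) compartment. Their Theorem 1(b)(i) shows that the change must be large enough. If the capacitance is uniformly close to a constant for which rest is stable, then the voltage stays below any prescribed level above rest during a given time interval.

A neuron, however, is spatially extended. We consider compartments indexed by the vertices $\mathcal V$ of a finite connected graph, with areas $a_i>0$ and axial conductances $g_{ij}=g_{ji}$ that are positive on edges and zero otherwise. We call these data a *morphology*. With $f(v)=v-v^3/3$, the model is

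$$
\begin{cases}
\frac{d}{dt}\big(C_i(t)v_i\big)=f(v_i)-w_i+(\mathcal Lv)_i,\\
\frac{d}{dt}w_i=\varepsilon(v_i-\gamma w_i+\beta),\\
v_i(0)=v_*,\quad w_i(0)=w_*,
\end{cases}
\tag{1}
$$

where $(\mathcal Lv)_i=\sum_jq_{ij}(v_j-v_i)$ and $q_{ij}=g_{ij}/a_i$. Throughout, $\varepsilon,\beta,\gamma>0$ are fixed and satisfy

$$
\beta^2/\gamma^2>\tfrac49(1-1/\gamma)^3,\qquad 3\beta+2\gamma>3,\qquad \beta<\sqrt3. \tag{2}
$$

By [6, Lemma 6], an isolated compartment then has a unique equilibrium $(v_*,w_*)$, with $v_*<-1$ and $w_*<0$. The parameters simulated in [6] satisfy (2).

We show that no positive amplitude is safe on all morphologies, and we find the exact order at which the safe amplitude decreases.

### 1.1 Biological motivation

Capacitance changes have been proposed as a mechanism of both ultrasonic and thermal stimulation. They can be small: the thermal effect is about $0.3\%$ per degree [15]. It is therefore natural to ask whether a neuron can accumulate small changes that occur at different places.

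Multicompartment models with varying capacitance have been studied by simulation [10, 14]. The rigorous activation criteria in [6], like those for temporal interference stimulation in [13], concern one compartment. We know of no earlier bound on the activating amplitude in terms of the morphology.

**Definition 1.1 (Admissible capacitances).** Functions $C_i:[0,\infty)\to(0,\infty)$ are admissible if they are right-continuous, have only isolated jump discontinuities, and have *amplitude* $\delta=\sup_{i,t}|C_i(t)-1|<1$.

A common baseline other than $1$ can be absorbed by rescaling time. As in [6], an action potential means that some voltage reaches a fixed threshold $\Theta\in(0,\sqrt3)$.

### 1.2 Main results

Let $\ell$ be the largest number of vertices on a simple path of the graph, and set

$$
H=2+\log\frac{\sum_ia_i}{\min_ia_i},\qquad k=\min\{\ell,H\}.
$$

The first result is uniform in the conductances, in the waveforms and in time.

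**Theorem 1 (Necessary amplitude).** *Assume (2). There is $c_0=c_0(\varepsilon,\beta,\gamma)>0$ such that, for every morphology and all admissible capacitances of amplitude at most $c_0k^{-1/2}$, the solution of (1) satisfies $v_i(t)<0$ for all $i$ and all $t\ge0$.*

The second result shows that this order cannot be improved, even if the capacitances are monotone and have bounded slope.

**Theorem 2 (Activation by small ramps).** *Assume (2) and let $\Theta\in(0,\sqrt3)$. There are $K,T_0,n_0>0$, depending only on $\varepsilon,\beta,\gamma,\Theta$, such that for every $n\ge n_0$ each of the following is achieved by nondecreasing, $1$-Lipschitz capacitances of amplitude at most $Kn^{-1/2}$.*

*(a) On the full binary tree of depth $n$, with unit areas and a suitable common conductance of order $n$, the voltage at the root exceeds $\Theta$.*

*(b) On a suitable chain of $n+1$ compartments, the voltage in the last compartment exceeds $\Theta$ throughout a time interval of length $T_0$.*

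In (b), the duration of the action potential stays bounded below while the amplitude tends to zero.

The mechanism is the following. A ramp of slope one and height $2\delta$ supplies a depolarizing current of order one, but only for a time $2\delta$. If successive ramps are timed to follow a passively conducted signal, that signal receives the current for a time of order one. This requires passive conduction to keep time with precision $\delta$, and the best possible precision has order $k^{-1/2}$.

Let $\delta_n(\Theta)$ be the infimum of the amplitudes for which some voltage reaches $\Theta$, over all morphologies with at most $n$ compartments. Define $\delta_n^{\rm eq}(\Theta)$ in the same way for morphologies with equal areas.

**Theorem 3 (Critical amplitudes).** *Assume (2). As $n\to\infty$, with constants depending on $\varepsilon,\beta,\gamma,\Theta$,*

$$
\delta_n(\Theta)\asymp
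\begin{cases}
n^{-1},& v_*<\Theta<0,\\
n^{-1/2},& 0\le\Theta<\sqrt3,
\end{cases}
\qquad
\delta_n^{\rm eq}(\Theta)\asymp(\log n)^{-1/2}\quad(0\le\Theta<\sqrt3).
$$

The change of exponent at $\Theta=0$ is the main difficulty in Theorem 1. Under its hypothesis the voltage can come arbitrarily close to zero, so it cannot be proved by keeping the solution uniformly near rest, as is done in [6].

### 1.3 Organization of the paper

Section 2 treats well-posedness and gives estimates for passive conduction. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, respectively.

## 2 Well-posedness and passive estimates

Products, powers and inequalities of vectors are taken componentwise. Implied constants are absolute in this section. Afterwards they may depend on $\varepsilon,\beta,\gamma,\Theta$, but not on the morphology unless we say so.

### 2.1 The equation for the charge

As in [6], system (1) is understood as a Carathéodory equation for $w$ and the charges $u_i=C_iv_i$. The coupling adds only linear terms, which the cubic dominates. Hence the invariant rectangle argument of [6, Proposition 8] gives a unique global bounded solution, and $u$ is Lipschitz. These bounds may depend on the morphology.

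We extend the solution to $t<0$ by $(v_*,w_*)$, with $C_i(t)=C_i(0)$.

### 2.2 The precision of passive conduction

The matrix $\mathcal L$ is self-adjoint and nonpositive for the weights $a_i$. It generates a Markov semigroup $P_s=e^{s\mathcal L}$, whose entries $p_s(i,j)$ are positive for $s>0$.

The next lemma bounds the Fisher information about the elapsed time. It is in the spirit of the Aldous–Shepp bound for absorption times [1], and a related decomposition into sums of exponential times appears in [12]. We use the following theorem of Liskevich and Perelmuter [11]: for $1<p<\infty$, a symmetric Markov semigroup extends analytically, as contractions of $L^p$, to the sector $|\arg z|<\arcsin(2\sqrt{p-1}/p)$.

**Lemma 4.** *For all $i$ and all $s>0$,*

$$
\sum_j\frac{(\partial_sp_s(i,j))^2}{p_s(i,j)}\le\frac{\min\{\ell-1,\,100H\}}{s^2}.
$$

*Proof.* For $B\subset\mathcal V$, let $p_s^B$ be the kernel generated by the principal submatrix of $\mathcal L$ on $B$. By the spectral theorem, $p_s^B(i,i)$ is a nonnegative combination of exponentials, so it is log-convex in $s$. For $j\ne i$, Duhamel's formula gives

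$$
p_s^B(i,j)=\sum_{m\in B\setminus\{i\}}q_{im}\int_0^sp_\sigma^B(i,i)\,p_{s-\sigma}^{B\setminus\{i\}}(m,j)\,d\sigma .
$$

Iterating, we write $p_s(i,j)$ as a sum over simple paths from $i$ to $j$. A path with $d\le\ell-1$ edges contributes a positive multiple of

$$
(\varphi_0*\dots*\varphi_d)(s)=s^d\int_{\Delta_d}\prod_{m=0}^d\varphi_m(x_ms)\,dx,
$$

where each $\varphi_m$ is log-convex and $\Delta_d$ is the standard simplex.

Products, sums and integrals preserve log-convexity, so $s^{1-\ell}p_s(i,j)$ is log-convex. Writing $p=p_s(i,j)$, this says that

$$
(p')^2/p\le p''+(\ell-1)p/s^2 .
$$

Summing over $j$ and using $\sum_jp_s(i,j)=1$ proves the first bound.

For the second bound, normalize the areas to a probability measure. Then $\|x\|_{L^H}\le\|x\|_\infty\le e\|x\|_{L^H}$. The quoted theorem with $p=H$ gives $\sum_j|p_z(i,j)|\le e$ on the disc $|z-s|\le\varrho:=s/\sqrt H$.

Let $M_j$ be the mean of $|p_z(i,j)|$ on the boundary circle. Then $\sum_jM_j\le e$ and $p\le M_j$. Cauchy's formula bounds the second derivative by $16M_j/\varrho^2$ within distance $\varrho/2$ of $s$. As in Glaeser's inequality, positivity and Taylor's formula give

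$$
0\le p-|p'|x+8M_jx^2/\varrho^2,\qquad 0\le x\le\varrho/2 .
$$

Taking $x=\frac\varrho2\sqrt{p/M_j}$ yields $(p')^2/p\le36M_j/\varrho^2$. Summing over $j$ completes the proof. ∎

From now on, $h=k^{-1/2}\le1$. For every vector $x$,

$$
|(hs)^m\mathcal L^mP_sx|^2\lesssim P_s(x^2),\qquad m=0,1,2. \tag{3}
$$

The case $m=0$ is Jensen's inequality. The case $m=1$ follows from Lemma 4 by Cauchy–Schwarz. For $m=2$, apply it twice to $\mathcal L^2P_s=(\mathcal LP_{s/2})^2$.

### 2.3 Space-time estimates

For bounded measurable $F:\mathbb R\to\mathbb R^{\mathcal V}$, define $(U_sF)(t)=P_sF(t-s)$ and

$$
U[\chi]=\int_0^\infty\chi(s)U_s\,ds,\qquad \mathcal R=U[e^{-s}],\qquad \mathcal E_S=\frac1{2S}\int_0^{2S}U_s\,ds .
$$

These operators are causal, and they commute with each other and with convolutions in time. Since $\mathcal R=(\partial_t+1-\mathcal L)^{-1}$, the function $\partial_t\mathcal RF$ is bounded.

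Fix a smooth nonincreasing function $\vartheta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For dyadic $S\in\{1,\frac12,\frac14,\dots\}$, put

$$
\chi_S(s)=e^{-s}\big(\vartheta(s/S)-\vartheta(2s/S)\big)\ge0 .
$$

This function is supported in $[S/2,2S]$. It satisfies $\int\chi_S\asymp S$ and $|\chi_S^{(m)}|\lesssim S^{-m}$ for $m\le2$. The kernel of $\partial_t^mU[\chi_S]$ is $\partial_s^m(\chi_SP_s)$, so (3) and Cauchy–Schwarz give

$$
|(hS\partial_t)^mU[\chi_S]F|^2\lesssim S^2\,\mathcal E_S(F^2),\qquad m=0,1,2. \tag{4}
$$

Let $\rho_r(t)=e^{-|t|/r}/(2r)$. We work with the norm

$$
\|F\|_*=\big\|\rho_h*\mathcal R|F|^{12}\big\|_\infty^{1/12}\le\|F\|_\infty .
$$

It is invariant under time translations. By Jensen's inequality, every $U_s$ is a contraction for it.

**Lemma 5.** *For $m=1,2,3$ and $0<S\le1$,*

$$
\Big\|\int_0^SU_s|F|^m\,ds\Big\|_\infty\lesssim S^{1/2}\|F\|_*^m,\qquad \big\|\mathcal R|F|^m\big\|_\infty\lesssim\|F\|_*^m .
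$$

*Proof.* We may take $S$ dyadic. Let $r=hS$. Convolution with $\rho_r$ inverts $1-r^2\partial_t^2$, so (4) and Jensen's inequality give

$$
U[\chi_S]|F|^m\lesssim S\big(\mathcal E_S(\rho_r*|F|^m)^2\big)^{1/2}\le S\big(\mathcal E_S(\rho_r*|F|^{12})\big)^{m/12}.
$$

On nonnegative functions $\mathcal E_S\lesssim S^{-1}\mathcal R$, and also $\rho_r\le S^{-1}\rho_h$. The right side is therefore $\lesssim S^{1-m/6}\|F\|_*^m\le S^{1/2}\|F\|_*^m$.

Summing over the dyadic scales at most $S$ proves the first estimate. The second follows from $\mathcal R=\sum_{j\ge0}e^{-j}U_j\int_0^1e^{-s}U_s\,ds$. ∎

The next result is a maximal regularity estimate. Its proof follows the square function method of Weis [17]; see also [9]. What we need is the precise dependence on $k$, in the localized norm $\|\cdot\|_*$. We use two classical theorems, both for $1<p<\infty$.

* **Mikhlin's theorem** [3, Theorem 6.1.6]. A multiplier $m(\xi)$ on $\mathbb R$, with values in the operators between two Hilbert spaces, has $L^p$ norm at most $K_p\sup_\xi(\|m(\xi)\|+\|\xi m'(\xi)\|)$.
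* **The maximal ergodic theorem** [7, Section VIII.7]. If $T_s$ is a strongly continuous semigroup on $L^1$ that contracts both $L^1$ and $L^\infty$, then $g\mapsto\sup_S|S^{-1}\int_0^ST_sg\,ds|$ is bounded on $L^p$, with a constant depending only on $p$.

**Proposition 6.** $\|\partial_t\mathcal RF\|_*\lesssim h^{-1}\|F\|_*$.

*Proof.* Fix $(i_0,t_0)$, and define a probability measure $W$ on $\mathbb R\times\mathcal V$ by $\int F\,dW=(\rho_h*\mathcal RF)_{i_0}(t_0)$. Write $\|\cdot\|_p$ for the norm of $L^p(W)$. Sums over $S$ are finite until Step 3.

*Step 1: averages.* We have $e^{-s}U_s\mathcal R\le\mathcal R$ on nonnegative functions. Thus $e^{-s}U_s$ contracts $L^1(W)$ and $L^\infty(W)$, and so does its adjoint semigroup. Pairing with a nonnegative function in $L^{6/5}(W)$ and applying the maximal ergodic theorem to the adjoint, we get

$$
\Big\|\sum_S\mathcal E_SZ_S\Big\|_6\lesssim\Big\|\sum_SZ_S\Big\|_6\qquad\text{for }Z_S\ge0. \tag{5}
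$$

*Step 2: square functions.* Let $D=1+h\partial_t$ and $\psi(z)=z^{1/2}/(1+z)$. Let $Q_S=\psi(SD)$ be the causal convolution with Laplace transform $\psi(S(1+h\lambda))$. Its kernel is bounded by a multiple of $t^{-1/2}e^{-t/h}$. We claim that

$$
\Big\|\Big(\sum_S|Q_SF|^2\Big)^{1/2}\Big\|_{12}\lesssim\|F\|_{12},\qquad
\Big\|\sum_SQ_SF_S\Big\|_{12}\lesssim\Big\|\Big(\sum_S|F_S|^2\Big)^{1/2}\Big\|_{12}. \tag{6}
$$

The operators act only in time, and $W$ is a mixture of translates of $\rho_h(t)\,dt$, each placed on a single compartment. It therefore suffices to prove (6) for scalar functions and the weight $e^{-|t|/h}=\min_\pm e^{\pm t/h}$. After splitting the inputs at $t=0$, it suffices to treat the two weights $e^{\pm t/h}$.

Conjugation by $e^{\pm t/(12h)}$ removes the weight and gives the multipliers $\psi(S(1\mp\frac1{12}+\mathrm ih\xi))$. In the right half-plane,

$$
|\psi(z)|+|z\psi'(z)|\lesssim\min\{|z|^{1/2},|z|^{-1/2}\}.
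$$

Hence these multipliers satisfy Mikhlin's condition as an $\ell^2$ sequence in $S$, uniformly in $h$. This proves (6).

*Step 3: summation.* Set $T_S=S^{-1}(1+SD)^2U[\chi_S]$. Then $DU[\chi_S]=Q_ST_SQ_S$, and (4) gives $|T_SF|^2\lesssim\mathcal E_S(F^2)$. By (5) and (6),

$$
\Big\|D\sum_SU[\chi_S]F\Big\|_{12}\lesssim\Big\|\sum_S\mathcal E_S|Q_SF|^2\Big\|_6^{1/2}\lesssim\|F\|_{12}.
$$

The partial sums $\sum_SU[\chi_S]F$ converge uniformly to $\mathcal R_0F$, where $\mathcal R_0=U[e^{-s}\vartheta]$. The estimate passes to the limit by weak lower semicontinuity. Taking the supremum over $(i_0,t_0)$ and using $\|\mathcal R_0F\|_*\le\|F\|_*$, we obtain $\|h\partial_t\mathcal R_0F\|_*\lesssim\|F\|_*$.

Finally, $\mathcal R=\mathcal R_0+U[\zeta]\mathcal R$, where $\zeta=-e^{-s}\vartheta'\ge0$ has integral at most $e^{-1}$. Thus

$$
\|\partial_t\mathcal RF\|_*\le\|\partial_t\mathcal R_0F\|_*+e^{-1}\|\partial_t\mathcal RF\|_* .
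$$

The last term is finite and can be absorbed on the left. ∎

## 3 Small capacitance variations: Proof of Theorem 1

Write

$$
c=C-1,\qquad y=v-v_*,\qquad G=f(v)-w,\qquad \eta=\delta/h .
$$

We first show that $y$ is small on average. Treating a nearly constant coefficient as a perturbation through maximal regularity is a standard idea; see, for example, [5]. We then exclude a change of sign by an iteration over time scales.

### 3.1 An averaged bound for the voltage

**Proposition 7.** *If $\eta$ is small enough, then $\|y\|_*\lesssim\eta$. Moreover,*

$$
\|\mathcal R(|G|+|y|)\|_\infty\lesssim\eta,\qquad
\Big\|\int_0^SU_s|G|\,ds\Big\|_\infty\lesssim\eta S^{1/2}\quad(0<S\le1). \tag{7}
$$

*Proof.* The first equation in (1) gives

$$
y=\mathcal R(G+y)-\partial_t\mathcal R(cv). \tag{8}
$$

The second gives $w-w_*=\mathcal Ky$, where $\mathcal K$ is convolution with $\varepsilon e^{-\varepsilon\gamma t}\mathbf 1_{t>0}$. Set $\alpha=v_*^2-1>0$ and $N(y)=-v_*y^2-y^3/3$, so that $G=-\alpha y-\mathcal Ky+N(y)$. With $\mathcal B=\alpha-1+\mathcal K$, equation (8) becomes

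$$
(1+\mathcal B\mathcal R)y=\mathcal RN(y)-\partial_t\mathcal R(cv).
$$

The Fourier symbol of $\mathcal K$ has nonnegative real part. By Wiener's lemma and the spectral radius formula, $e^{-s\mathcal K}$ is convolution with a measure of total variation $\lesssim e^{\alpha s/2}$. Hence

$$
\mathcal G=\int_0^\infty e^{-\alpha s}e^{-s\mathcal K}U_s\,ds
$$

is causal and bounded for both $\|\cdot\|_*$ and $\|\cdot\|_\infty$, independently of the morphology. The resolvent identity $\mathcal R-\mathcal G=\mathcal B\mathcal G\mathcal R$ yields

$$
y=(1-\mathcal B\mathcal G)\big[\mathcal RN(y)-\partial_t\mathcal R(cv)\big]. \tag{9}
$$

Let $Y(T)=\|y\mathbf 1_{t<T}\|_*$. Causality, Lemma 5 and Proposition 6 give

$$
Y\lesssim\eta(1+Y)+Y^2+Y^3. \tag{10}
$$

We have $Y(0)=0$. Also, $Y$ is continuous, because $y$ is bounded and $\|\mathbf 1_{[T,T']}\|_*^{12}\le(T'-T)/(2h)$. For small $\eta$, inequality (10) therefore forces $Y(T)\lesssim\eta$ for all $T$. Letting $T\to\infty$ gives $\|y\|_*\lesssim\eta$. Now (7) follows from Lemma 5 and the formula for $G$. ∎

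### 3.2 The charge does not change sign

Suppose that some charge vanishes, and let $T$ be the first time at which this happens. Then $\phi=-v$ is nonnegative on $(-\infty,T]$. Define

$$
m(r)=\inf_{i\in\mathcal V,\ t\le T}\ \frac1r\int_{t-r}^t\phi_i .
$$

The vanishing charge is Lipschitz, so

$$
m(r)=O(r)\quad\text{as }r\to0, \tag{11}
$$

with a constant that may depend on the morphology. We show that $m$ cannot decay this fast.

**Lemma 8.** *There is an absolute constant $c_1>0$ with the following property. If $\eta$ is small enough, $S\le\frac12$ is dyadic and $R=c_1hS$, then*

$$
m(R/1024)\ge\tfrac1{16}\,m(R)-O(\eta S^{1/2}).
$$

*Proof.* Let $\chi=\chi_S/\int\chi_S$. Partition $(-\infty,T]$ into intervals of length $R$. On each interval, multiply each $\phi_i$ by a constant in $[0,1]$ so that its mean becomes $m(R)$. The resulting function is at most $\phi$ and has the form $m(R)+\Xi'$, with $|\Xi|\le R\,m(R)$.

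By (4), $|U[\chi]\Xi'|\lesssim R\,m(R)/(hS)=c_1m(R)$. We can thus fix $c_1$ so that

$$
U[\chi]\phi\ge\tfrac12m(R)\quad\text{on }(-\infty,T]. \tag{12}
$$

Put $r=R/1024$. If $\eta\le c_1/8192$, then $2S\delta\le r/4$. For $0\le s\le2S$, consider the shrinking tent functions

$$
\Lambda_s(t)=\big(r/2-\delta s-|t-r/2|\big)_+ .
$$

They are supported in $[0,r]$ and satisfy $\partial_s\Lambda_s=-\delta|\partial_t\Lambda_s|$ almost everywhere. Since $\partial_t((1+c)\phi)=\mathcal L\phi-G$, at all times up to $T$ we have

$$
\frac d{ds}U_s(\Lambda_s*\phi)
=U_s\big[\partial_s\Lambda_s*\phi+\partial_t\Lambda_s*(c\phi)+\Lambda_s*G\big]
\le\Lambda_0*U_s|G| .
$$

The inequality uses $\phi\ge0$ and $|c|\le\delta$. Integrating in $s$ and applying (7),

$$
\Lambda_0*\phi\ge\Lambda_{2S}*U_s\phi-O(r^2\eta S^{1/2}),\qquad 0\le s\le2S .
$$

Average this against $\chi(s)\,ds$ and use (12). The lemma follows because $\Lambda_0\le\frac r2\mathbf 1_{[0,r]}$ and $\int\Lambda_{2S}\ge r^2/16$. ∎

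*Proof of Theorem 1.* Let $S_j=\frac12\,1024^{-j}$ and $m_j=m(c_1hS_j)$. Average (8) over an interval of length $c_1h/2$. By (7), the first term contributes $O(\eta)$, and the second contributes $O(\delta h^{-1}\|\mathcal R|v|\|_\infty)=O(\eta)$. Hence $m_0\ge|v_*|-O(\eta)$.

Lemma 8 gives

$$
16^{j+1}m_{j+1}\ge16^jm_j-O(\eta\,2^{-j}).
$$

For small $\eta$, it follows that $m_j\ge\frac12\,16^{-j}$ for every $j$. This contradicts (11), which gives $m_j=O(1024^{-j})$. So no charge vanishes, and every voltage stays negative. ∎

## 4 Traveling ramps: Proof of Theorem 2

Rall [16] showed that dendritic inputs produce a larger somatic peak when they are activated in order toward the soma. Modulations that travel with a signal amplify waves in luminal metamaterials [8], and traveling modulations of diffusive circuits are studied in [4]. We use the same idea of matching speeds.

In this section we temporarily allow arbitrary rates $q_{ij}\ge0$. For nondecreasing Lipschitz capacitances, the first equation in (1) reads

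$$
C_iv_i'-(\mathcal Lv)_i=f(v_i)-C_i'v_i-w_i. \tag{13}
$$

Fix $M>|v_*|$ so large that $M^3/3-M>(M+\beta+1)/\gamma$. The box $|v_i|\le M$, $|w_i|\le(M+\beta+1)/\gamma$ is then invariant for all rates. Set

$$
L=\max_{|v|\le M}|f'(v)|+1/\gamma,\qquad \mu=-w_*/4\in(0,1).
$$

### 4.1 An activation criterion

**Lemma 9.** *Given $\Theta\in(0,\sqrt3)$ and $\xi_0>0$, there are $X,R>0$ such that the following holds for all small $\tau>0$. Suppose that numbers $\theta_i\ge-1$ satisfy*

$$
(\mathcal L\theta)_i=-1,\qquad\sum_jq_{ij}(\theta_j-\theta_i)^2\le\tau^2\qquad\text{whenever }\theta_i>-1. \tag{14}
$$

*Then the capacitances (15) below, of amplitude at most $\delta=R\tau$, give $v_i(t)>\Theta$ whenever $|\theta_i-X|\le\tau$ and $|t-\theta_i|\le\xi_0\tau$.*

*Proof.* Let $B(t)=v_*-1+\mu t$. Let $X_0<X<X_1$ be the times at which $B$ equals $0$, $(\Theta+\sqrt3)/2$ and $\sqrt3$. Choose $\nu$ and $R$ so that

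$$
\nu e^{2X_1}=\min\Big\{\frac\mu2,\frac{\sqrt3-\Theta}{4\xi_0^2}\Big\},\qquad\nu R^2=M+2 .
$$

Assume $\delta=R\tau<1/4$, and define

$$
C_i(t)=
\begin{cases}
1+\max\{-\delta,\min\{t-\theta_i,\delta\}\},&\theta_i\le X_0,\\
1,&\theta_i>X_0.
\end{cases}
\tag{15}
$$

*Step 1: the recovery variable.* Almost everywhere,

$$
(C_i|y_i|)'\le(\mathcal L|y|)_i+|f(v_i)-f(v_*)|+\mathcal K|y_i|+|v_*|C_i' .
$$

Let $\lambda=2L+2$ and $Y_i=\int_0^\infty e^{-\lambda t}|y_i|\,dt$. Integrating against $e^{-\lambda t}$ gives

$$
\tfrac\lambda2Y_i\le(\mathcal LY)_i+LY_i+2|v_*|\delta .
$$

At an index where $Y_i$ is largest, $(\mathcal LY)_i\le0$. Thus $\max_iY_i\le2|v_*|\delta$, and $|w_i-w_*|\le2\varepsilon e^{\lambda X_1}|v_*|\delta$ on $[0,X_1]$. For small $\tau$, we conclude that $w_i\le-2\mu$ on this interval.

*Step 2: a subsolution.* We claim that on $[0,X_1]$,

$$
v_i>\underline v_i:=B(t)-Z_i(t),\qquad Z_i(t)=\nu e^{2t}(t-\theta_i)^2/\tau^2 .
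$$

This holds at $t=0$. Suppose that equality first occurs at $(i,t)$, and put $s=t-\theta_i$. Since $v_i\ge-M$, we have $Z_i<M+2$, so $|s|<\delta$. In particular, $\theta_i>-1$. Moreover $C_i=1+\sigma s$ and $C_i'=\sigma$, where $\sigma=1$ if $\theta_i\le X_0$ and $\sigma=0$ otherwise.

By (14), $(\mathcal L(t-\theta)^2)_i\le2s+\tau^2$. At the contact point, the left side of (13) is therefore at most

$$
C_i\underline v_i'-(\mathcal L\underline v)_i
\le C_i\mu-2C_iZ_i+\nu e^{2t}\big(1-2\sigma s^2/\tau^2\big)
\le(\tfrac32+\delta)\mu-Z_i .
$$

If $\sigma=1$, then $B\le\mu\delta$ and $f(B)-B=-B^3/3\ge-\mu\delta$. If $\sigma=0$, then $-\mu\delta\le B\le\sqrt3$ and $f(B)\ge-\mu\delta$. Since $f'\le1$, the right side of (13) is at least

$$
f(B)-\sigma B-Z_i+2\mu\ge(2-\delta)\mu-Z_i .
$$

These two bounds contradict $\delta<1/4$, which proves the claim.

In the range stated in the lemma, $Z_i\le(\sqrt3-\Theta)/4$ and $B(t)\ge(\Theta+\sqrt3)/2-\mu(1+\xi_0)\tau$. Thus $v_i>\Theta$ for small $\tau$. ∎

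### 4.2 The binary tree: Proof of Theorem 2(a)

Take $X$ and $R$ from Lemma 9 with $\xi_0=1$. Give every edge the conductance

$$
g=\frac{n-1+2^{-n}}{X+1}.
$$

Set $\theta=X$ at the root, and let $\theta$ decrease by $d_j=(1-2^{-j-1})/g$ from level $j$ to level $j+1$. Then $\theta=-1$ at the leaves. At a vertex of level $j<n$, with $d_{-1}=0$,

$$
\mathcal L\theta=-2gd_j+gd_{j-1}=-1,\qquad 2gd_j^2+gd_{j-1}^2\le3/g .
$$

Lemma 9 applies to the root with $\tau=\sqrt{3/g}=O(n^{-1/2})$. ∎

### 4.3 A fixed duration: Proof of Theorem 2(b)

We widen the brief pulse of Lemma 9 by passing it through progressively slower compartments. The comparison function is a bump of the kind used for bistable equations in [2].

*Step 1: the bump.* Let $\Phi(v)=v^2/2-v^4/12+\mu v$. This function is at most $3/4$ for $v\le0$, increases on $[0,\sqrt3]$, and satisfies $\Phi(\sqrt3)>3/4$. Choose $V_0\in(\Theta,\sqrt3)$ with $\Phi(V_0)>3/4$, and solve

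$$
\tfrac12V''+f(V)=-\mu,\qquad V(0)=V_0,\quad V'(0)=0 .
$$

Then $(V')^2=4(\Phi(V_0)-\Phi(V))$. Hence $V$ is even and decreases until it reaches $-M-1$ at some $\xi_0>0$. Fix $b\in(0,1]$ with $b|\xi V'(\xi)|\le\mu/2$ for $|\xi|\le\xi_0$.

Take $X$ and $R$ from Lemma 9 for the level $V_0$ and this $\xi_0$. Put

$$
R_1=Re^{2(X+2)},\qquad A=1+(R_1+L+2)/b .
$$

Let $\tau_*\le(R_1+L+2)^{-1}$ be a small positive constant, fixed below independently of $n$.

*Step 2: the chain.* Define

$$
\tau_n=\tau_*,\qquad\tau_{i-1}=\tau_i(1-b\tau_i^2),\qquad\theta_0=-1,\qquad\theta_i=\theta_{i-1}+\tau_i^2 .
$$

For now, let the only nonzero rates be $q_{i,i-1}=\tau_i^{-2}$. The recursion gives

$$
\tau_0\le(2bn)^{-1/2},\qquad\tau_i\le\tau_0e^{2(\theta_i+1)} .
$$

For large $n$ there is therefore a first index $m<n$ with $\theta_m\ge X$, and it satisfies $\theta_m\le X+\tau_m^2$.

Compartments $0,\dots,m$ form a closed system that satisfies (14) with $\tau=\tau_m$. Give them the capacitances (15), and set $C_i=1$ for $i>m$. The amplitude is at most $\delta=R\tau_m\le R_1\tau_0=O(n^{-1/2})$.

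Write $\xi_i=(t-\theta_i)/\tau_i$, so that

$$
\xi_{i-1}=\frac{\xi_i+\tau_i}{1-b\tau_i^2}. \tag{16}
$$

*Step 3: the recovery variable.* We prove by induction on $i$ that

$$
|y_i(t)|<2Me^{\xi_i+A}\qquad(t\ge0). \tag{17}
$$

Compartment $0$ remains at rest. Suppose that (17) holds for $i-1$, and consider a first time of equality for $i$. Since $|y_i|<2M$, we have $\xi_i<-A$. As $A\tau_i\ge\delta$, the capacitance $C_i$ has been constant so far.

By (16), $\xi_{i-1}-\xi_i\le x:=\tau_i-b(A-1)\tau_i^2$, and $0\le x\le\tau_i$. Also $|w_i-w_*|\le|y_i|/\gamma$ at the contact time, because the bound in (17) increases with $t$. Comparing derivatives and dividing by $|y_i|$ gives

$$
\frac1{\tau_i}-R_1\le\frac{1-\delta}{\tau_i}\le\frac{e^x-1}{\tau_i^2}+L\le\frac1{\tau_i}-b(A-1)+1+L=\frac1{\tau_i}-R_1-1 .
$$

This contradiction proves (17).

Integrating (17), we get $|w_i-w_*|\le2M\varepsilon\tau_*e^{\xi_0+A}$ whenever $\xi_i\le\xi_0$. For small $\tau_*$, it follows that $w_i\le-2\mu$ at these times.

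*Step 4: propagation.* We prove by induction on $i\ge m$ that

$$
v_i(t)>V(\xi_i)\qquad\text{whenever }|\xi_i|\le\xi_0. \tag{18}
$$

Lemma 9 gives the case $i=m$. For $i>m$, the inequality holds at $\xi_i=-\xi_0$. At a first contact, $V(\xi_i)\ge-M$, so $|\xi_i|$ is smaller than $\xi_0$ by a fixed amount. Thus $|\xi_{i-1}|\le\xi_0$ if $\tau_*$ is small.

The induction hypothesis, (16) and Taylor's formula give, with $V$ and its derivatives evaluated at $\xi_i$,

$$
v_i'\ge\frac{V(\xi_{i-1})-V}{\tau_i^2}+f(V)+2\mu
=\frac{V'}{\tau_i}+\tfrac12V''+b\xi_iV'+f(V)+2\mu+O(\tau_*).
$$

The right side is at least $V'/\tau_i+\mu/2-O(\tau_*)$. For small $\tau_*$, this is impossible at a first contact, which proves (18).

*Step 5: conclusion.* Choose $\xi_1>0$ with $V>\Theta$ on $[-\xi_1,\xi_1]$. By (18), $v_n>\Theta$ on a closed interval of length $T_0=2\xi_1\tau_*$.

By continuous dependence, this strict inequality persists when we add small positive rates $q_{i-1,i}$. The perturbed chain is a morphology: take $a_0=1$, $a_i=a_{i-1}q_{i-1,i}/q_{i,i-1}$ and $g_{ij}=a_iq_{ij}$. ∎

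## 5 Critical amplitudes: Proof of Theorem 3

Let $0\le\Theta<\sqrt3$. With at most $n$ compartments we have $k\le n$, and with equal areas we have $k\le2+\log n$. Theorem 1 gives both lower bounds. Theorem 2(b) gives the upper bound for $\delta_n$. Theorem 2(a), with depth $\lfloor\log_2(n+1)\rfloor-1$, gives the upper bound for $\delta_n^{\rm eq}$. For $\Theta=0$, apply Theorem 2 with any threshold in $(0,\sqrt3)$.

It remains to treat $v_*<\Theta<0$.

*Lower bound.* Let $\nu_{ij}$ be the law of the hitting time of $j$, starting from $i$, for the Markov chain generated by $\mathcal L$. Then

$$
p_s(i,j)=\int_{[0,s]}p_{s-\sigma}(j,j)\,\nu_{ij}(d\sigma).
$$

By the spectral theorem, $p_s(j,j)$ is nonincreasing. Hence $\mathbf 1_{s\ge0}e^{-s}p_s(i,j)$ has total variation at most $2$ on $\mathbb R$. Summing over $j$,

$$
\|\partial_t\mathcal RF\|_\infty\le2n\|F\|_\infty .
$$

By (9), the function $Y(T)=\|y\mathbf 1_{t<T}\|_\infty$ satisfies (10) with $\eta$ replaced by $n\delta$. If $n\delta$ is small, then for each $T$ either $Y(T)\lesssim n\delta$ or $Y(T)$ exceeds a fixed positive constant.

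Since the charges are continuous, the jumps of $Y$ are $O(\delta(1+Y))$, which is too small to cross this gap. As $Y(0)=0$, we obtain $\|y\|_\infty\lesssim n\delta$. Thus $\delta_n(\Theta)\gtrsim1/n$.

*Upper bound.* Fix $\delta\in(0,1)$. We construct by induction a chain of $n$ compartments, with capacitances in $\{1,1+\delta\}$, such that

$$
v_n(t)>\lambda_n:=v_*(1+\delta)^{1-n}
$$

at some time. For $n=1$, one upward jump suffices.

Given such a chain, right-continuity provides an interval $[t_1,t_2]$ on which $\inf v_n>\lambda_n$. Attach a new compartment with capacitance $1$ and rates $q_{n+1,n}=q$, $q_{n,n+1}=0$. Its state stays in an invariant rectangle independent of $q$. Duhamel's formula gives, for large $q$,

$$
v_{n+1}(t_2)\ge\inf_{[t_1,t_2]}v_n-O(1/q)>\lambda_n ,
$$

where the implied constant depends on the given chain. The inequality persists for a small positive $q_{n,n+1}$, which makes the chain a morphology.

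Now raise $C_{n+1}$ to $1+\delta$ at time $t_2$. Continuity of the charge gives $v_{n+1}(t_2)>\lambda_n/(1+\delta)=\lambda_{n+1}$, completing the induction. Therefore

$$
\delta_n(\Theta)\le(v_*/\Theta)^{1/(n-1)}-1=O(1/n).\qquad∎
$$

## 6 Conclusions

Under (2), the requirement of a large capacitance variation extends from one compartment to arbitrary morphologies with a loss of order $k^{-1/2}$, and this loss is attained. In particular, arbitrarily small ramps of bounded slope can activate a sufficiently deep tree of identical compartments.

The bounds are sharp in order over each class of morphologies considered, and we have not optimized the constants. The examples need precise timing across compartments, together with either a tuned conductance and exponentially many branches or a strong taper. Theorem 1 shows that a large area ratio is unavoidable: activation at a small amplitude $\delta$ requires the total area to exceed the smallest compartment area by a factor of at least $\exp(c_0^2\delta^{-2}-2)$.
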